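\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\sh}[1]{[\![#1]\!]}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\ch}{ch}

\title{Provable robustness against multiple norms\\ from certificates for single norms, and back}
\author{Claude}
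\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifiers for neural networks treat one convex threat model at a time, but guarantees are needed for unions of them. Where a network is affine, certificates for different norms are linked by a convex hull, and it has been open whether such a link exists for other approaches to provable robustness. We show that this depends on the verifier. For interval bound propagation, certifying a union of norm balls is equivalent to certifying their pairwise Minkowski midpoints with separate networks. Both directions follow from one explicit transformation, which doubles a network, needs no retraining and loses no margin. For the single-neuron LP relaxation, both directions give polynomial-time certified classifiers at every fixed depth. Without the bound on the depth this is impossible under the learning with errors assumption: a network can have LP certificates wrt $l_1$ and $l_\infty$ at every data point, while no efficient classifier has substantially more than the trivial $l_p$-robustness.
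\end{abstract}

\section{Introduction}
Small perturbations of the input can change the decision of a neural network \citep{Sze}. A verifier rules this out on a given set around a point. Interval bound propagation (IBP) \citep{Mir,Gow} is the basis of most certified training. Linear relaxations \citep{WK,CROWN} give tighter bounds, and mixed integer programming \citep{Tje} is exact. Each of them is applied to a single convex set, usually an $l_p$-ball.

An attacker is free to choose the norm, and robustness does not in general carry over from one norm to another \citep{TB,Mai}. \citet{CH20} gave the first guarantees for all $l_p$-norms at once. If a network is affine and correct on an $l_1$-ball of radius $\epsilon_1$ and an $l_\infty$-ball of radius $\epsilon_\infty$, then it is correct on their convex hull. The hull contains an $l_p$-ball of radius about $\epsilon_1^{1/p}\epsilon_\infty^{1-1/p}$, whereas the union only contains one of radius about
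\begin{equation}\label{eq:trivial}
\epsilon_p^{\rm triv}=\max\{\epsilon_\infty,\ \epsilon_1d^{1/p-1}\},
\end{equation}
where $d$ is the input dimension. The argument needs both balls to lie in one linear region. \citet{CH20} asked whether it can be brought into other methods of provable robustness, and found unions much harder to certify than single balls. They later conjectured that the convex hull guarantee holds approximately for neural networks \citep{CH22}. Current certified training for unions optimizes one network for all norms jointly \citep{CURE}.

The difficulty is computational. Reductions between notions of robustness which use only the overlap of perturbation sets, like that of \citet{Tra}, produce classifiers which have to search the input space. Cheap ways of combining certified models, like cascades, can be unsound \citep{Man}. What is needed is an efficient classifier which comes with certificates.

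In this paper we determine for which of the three standard verifiers this is possible. We study two operations. \emph{Interpolation} turns a network certified for two balls $S_1,S_2$ into a classifier certified for their midpoint $\frac12(S_1+S_2)$. For the $l_1$- and $l_\infty$-ball this gives dimension-free guarantees for all $p$. \emph{Merging} goes back: it turns separately trained networks for the midpoints $\frac12(S_i+S_j)$, $i\le j$, into one classifier certified for $S_1\cup\dots\cup S_k$.

First, we show that for IBP both operations follow from an exact identity. Certifying a union is therefore equivalent to certifying single norms. Then we obtain both operations for the tightest single-neuron relaxation, in polynomial time at fixed depth, by solving a game between the two threat models. Finally, we show that efficient interpolation is impossible for this relaxation on deep networks, and for exact verifiers already at constant depth. Table~\ref{tab} gives a summary.

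\begin{table}[h]\centering\small
\caption{Cost of turning $l_1$- and $l_\infty$-certificates of a network of size $n$ and depth $L$ into dimension-free guarantees for all $l_p$-norms. The first two rows also cover merging.}\label{tab}
\begin{tabular}{llll}\toprule
\textit{verifier}&\textit{depth}&\textit{cost}&\\\midrule
IBP&any&twice the number of units&Theorem \ref{th:equiv}\\
LP relaxation&$L$&time $n^{O(L^2)}$&Theorem \ref{th:lp}\\
LP relaxation&polynomial&superpolynomial under LWE&Theorem \ref{th:lwe}\\
exact&constant&superpolynomial unless $\mathrm{NP}\subseteq\mathrm{P/poly}$&Proposition \ref{prop:np}\\\bottomrule
\end{tabular}
\end{table}

That weaker certificates are easier to transfer parallels feasible interpolation in proof complexity, which guided this work. It holds for weak proof systems \citep{Kra,Pud} and fails for systems which prove the correctness of a cryptosystem \citep{KP,BPR,ACG}. Our interval construction uses intervals of negative radius \citep{Kau}. The game uses disjunctive programming \citep{Bal} and the solution of bilinear games by linear programming \citep{KMS}. Cryptographic obstacles to robust classification, including hints which the attacker can erase, go back to \citet{Bub} and \citet{DNV}.

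\section{ReLU networks and their verifiers}
\subsection{Networks and threat models}
Let $\sigma(t)=\max\{0,t\}$. A network on $\R^d$ has units $y_j=\sigma(g_j)$, $j=1,\dots,N$. A \emph{form} is an affine expression
\begin{equation}\label{eq:form}
F=\inner{w,x}+\sum_k v_ky_k+\beta .
\end{equation}
Each $g_j$ is a form in the input and the earlier units, so skip connections are allowed. The logits $f_1,\dots,f_K$ are forms too. The layer of a unit is the length of the longest chain of units ending in it, and the depth $L$ is the number of layers.

A \emph{threat model} is a compact convex set $S=-S$. Its support function is $h_S(w)=\max_{x\in S}\inner{w,x}$. We write $B_1$ and $B_\infty$ for the $l_1$- and $l_\infty$-ball of radius $\epsilon_1$ and $\epsilon_\infty$. The \emph{midpoint} of $S_i$ and $S_j$ is the threat model
\[M_{ij}=\tfrac12(S_i+S_j),\qquad h_{M_{ij}}=\tfrac12(h_{S_i}+h_{S_j}),\qquad M_{ii}=S_i.\]

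\subsection{Interval bounds and the LP relaxation}
A verifier assigns to a form $F$ and a compact convex set $C\subset\R^d$ a lower bound $\lo(F,C)$ on the values of $F$ over $C$, and the upper bound $\hi(F,C)=-\lo(-F,C)$. It \emph{certifies} a point $x$ of class $c$ wrt $S$ with margin $\gamma>0$ if $\lo(f_c-f_s,x+S)\ge\gamma$ for all $s\ne c$.

With $v^\pm=\sigma(\pm v)$, IBP is the recursion
\begin{equation}\label{eq:ibp}
\lo(F,C)=\min_{x\in C}\inner{w,x}+\sum_k\Big(v_k^+\sigma\big(\lo(g_k,C)\big)-v_k^-\sigma\big(\hi(g_k,C)\big)\Big)+\beta .
\end{equation}

For a compact interval $I$ let $\ch_I$ be the affine function which agrees with $\sigma$ at the endpoints of $I$, taken constant if $I$ is a point. Let
\[T(I)=\conv\{(t,\sigma(t)):t\in I\}=\{(t,y):t\in I,\ \sigma(t)\le y\le\ch_I(t)\}.\]
The \emph{LP relaxation} \citep{Ehl} is defined by $P_0(C)=C$ and
\[P_\ell(C)=\big\{(v,y):v\in P_{\ell-1}(C),\ (g_j(v),y_j)\in T(I_j^*)\text{ for all $j$ in layer }\ell\big\},\]
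where $I_j^*=g_j(P_{\ell-1}(C))$. Its bound $\lo(F,C)$ is the minimum of $F$ on $P_L(C)$. This is the optimal single-neuron relaxation of \citet{Sal}. It certifies every point certified by the methods of \citet{WK} and \citet{CROWN}, or by a linear region.

Both verifiers are monotone in $C$. Appending units to a network does not change the projection of the LP relaxation onto the old coordinates. On the relaxation $y_j\ge\sigma(g_j)$ always holds. If $g_j\ge0$ throughout or $g_j\le0$ throughout, then equality holds and we call the unit \emph{stable}.

\section{Exact exchange of interval certificates}\label{sec:ibp}
In this section all bounds are those of IBP. The idea is to propagate intervals of radius $h_A-h_B$ for two threat models $A$ and $B$. This radius is positive for some units and negative for others, so the result encloses nothing. It is, however, the output of an ordinary ReLU network.

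\begin{definition}[Exchanged network]
Let $\rho=h_A-h_B$. The exchanged network has the units $y_j\up=\sigma(g_j\up)$ and $y_j\dn=\sigma(g_j\dn)$, where for a form \eqref{eq:form}
\begin{align*}
F\up&=\inner{w,x}+\sum_k(v_k^+y_k\up-v_k^-y_k\dn)+\beta+\rho(w),\\
F\dn&=\inner{w,x}+\sum_k(v_k^+y_k\dn-v_k^-y_k\up)+\beta-\rho(w).
\end{align*}
\end{definition}
It has $2N$ units and the same depth. In its interval bounds $A$ and $B$ trade places.

\begin{theorem}\label{th:ibp}
For every form $F$ and every compact convex set $C$,
\[\lo(F\up,C+A)=\lo(F,C+B)\qquad\text{and}\qquad\hi(F\up,C+B)=\hi(F,C+A).\]
\end{theorem}

For $A=\frac12S_i$ and $B=\frac12S_j$, the sums $A+A$, $A+B$ and $B+B$ are $S_i$, $M_{ij}$ and $S_j$. Thus the same transformation leads from the two balls to their midpoint and back.

\begin{theorem}\label{th:equiv}
Let $S_1,\dots,S_k$ be threat models.
\begin{enumerate}
\item[(a)] \emph{Interpolation.} For every network $f$ with $N$ units and all $i,j$ there is a network $\tilde f$ with $2N$ units and the same depth such that, for all $x$ and all classes $c,s$,
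\[\lo(\tilde f_c-\tilde f_s,\,x+M_{ij})=\tfrac12\lo(f_c-f_s,\,x+S_i)+\tfrac12\lo(f_c-f_s,\,x+S_j).\]
\item[(b)] \emph{Merging.} Let $\gamma>0$ and let $f^{ij}$, $i\le j$, be networks with $N_{ij}$ units. There is a network $f$ with at most $2\sum_{i\le j}N_{ij}+k^2K^2$ units and two more layers with the following property. At every point where each $f^{ij}$ is certified wrt $M_{ij}$ with margin $\gamma$, $f$ is certified wrt all of $S_1,\dots,S_k$ with margin $\gamma$.
\end{enumerate}
\end{theorem}

Both networks are written down from the given weights, without any data. For a finite labeled set, let $\mathcal N(\cdot)$ be the least number of units of a network which IBP certifies on this set wrt the listed threat models. Then
\[\tfrac12\max_{i\le j}\mathcal N(M_{ij})\ \le\ \mathcal N(S_1,\dots,S_k)\ \le\ 2\sum_{i\le j}\mathcal N(M_{ij})+k^2K^2 .\]
Thus the extra difficulty of a union is that of the mixed midpoints $M_{ij}$, $i\ne j$, each of which is a single convex set. This also covers the union of all $l_p$-balls with arbitrary bounded radii. Indeed, $\norm{x}_p$ and $\norm{x}_{p'}$ differ by a factor of at most $d^{|1/p-1/p'|}$, so $k=\lceil\delta^{-1}\ln d\rceil$ balls approximate that union within a factor $e^\delta$.

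\begin{corollary}\label{cor:lp}
Let $S_1=B_1$ and $S_2=B_\infty$. Wherever IBP certifies $f$ wrt both balls, it certifies $\tilde f$ for all $p\in(1,\infty)$ wrt the $l_p$-ball of radius
\begin{equation}\label{eq:radius}
\epsilon_p=\tfrac12(p\,\epsilon_1)^{1/p}(q\,\epsilon_\infty)^{1/q},\qquad\tfrac1p+\tfrac1q=1.
\end{equation}
\end{corollary}

For $p=2$ this is $\sqrt{\epsilon_1\epsilon_\infty}$. When $\epsilon_1/\epsilon_\infty$ is an integer, this is exactly the radius which \citet{CH20} obtain inside a linear region. Here any number of units may be unstable.

\section{Exchange of LP certificates at fixed depth}\label{sec:lp}
From now on all bounds are those of the LP relaxation. These use cancellations between units, and the triangles depend on the center of the ball, which the classifier does not know at test time. So there is no recursion like \eqref{eq:ibp} to imitate.

In this section threat models are rational polytopes given by linear inequalities. Auxiliary variables are allowed, so $B_1$ needs $O(d)$ inequalities. The integer $n\ge2$ bounds the bit length of the networks and the threat models. It also bounds the $l_1$-norm of the coefficients, bias included, of every $g_j$ and every output form considered.

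\begin{theorem}\label{th:lp}
Let $F$ be a form of a network of depth $L\ge1$ and let $A,B\subset[-n,n]^d$ be threat models. There is a function $V$, computable in time $n^{O(L^2)}$, such that for all $x\in[-n,n]^d$, $a\in A$ and $b\in B$,
\[V(x+a)\ge\lo(F,x+B)-\tfrac1n\qquad\text{and}\qquad V(x+b)\le\hi(F,x+A)+\tfrac1n .\]
\end{theorem}

The number $V(z)$ is the value of a game. A maximizer adds to $z$ a vector from $A$, and a minimizer adds one from $B$. With the true network as payoff this game is intractable. We therefore let each player announce, for every unit, an interval which must contain the preactivation whatever the opponent does. The ReLU is then replaced by its chord over the \emph{intersection} of the two intervals. This chord lies in the triangles of both players, so each of them can enforce their own relaxation. Allowing random announcements makes the game bilinear, and linear programming solves it.

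\begin{corollary}\label{cor:lpboth}
Let the networks have depth at most $L$, and consider points $x$ with $x+S_i\subset[-n,n]^d$ for all $i$. In each of the following cases there is a classifier running in time $n^{O(L^2)}$.
\begin{enumerate}
\item[(a)] Given $f$, it is correct on $x+M_{ij}$ whenever $f$ is certified at $x$ wrt $S_i$ and $S_j$ with margin $2/n$.
\item[(b)] Given $f^{ij}$, $i\le j$, it is correct on $x+(S_1\cup\dots\cup S_k)$ whenever each $f^{ij}$ is certified at $x$ wrt $M_{ij}$ with margin $2/n$.
\end{enumerate}
\end{corollary}

The new classifier is certified by running the old verifier on the old networks. In particular, $l_1$- and $l_\infty$-certificates in the sense of \citet{WK} yield the radii \eqref{eq:radius}. At fixed depth this takes polynomial time, provided that the weights and the inverse margin are polynomially bounded.

\section{No efficient exchange for deep networks or exact verifiers}\label{sec:hard}
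We now show that the dependence on the depth cannot be removed. We use the public-key encryption scheme of \citet{Reg}, with parameters for which decryption never fails.

\begin{assumption}\label{as:lwe}
There are integers $Q,m,\beta$, polynomially bounded in $n$ and with $2m\beta<\lfloor Q/2\rfloor$, and a distribution of $e\in\{-\beta,\dots,\beta\}^m$ with the following property. Let $A\in\Z_Q^{m\times n}$, $s\in\Z_Q^n$, $r\in\{0,1\}^m$ and $c\in\{0,1\}$ be uniform, and let
\[t=As+e,\qquad u=A^Tr,\qquad u_0=\inner{r,t}+c\lfloor Q/2\rfloor .\]
Then circuits of polynomial size predict $c$ from $(A,t,u,u_0)$ with probability at most $\frac12+o(1)$.
\end{assumption}

By Regev's security proof, this follows from the hardness for circuits of learning with errors (LWE) with a polynomial modulus and a polynomial modulus-to-noise ratio.

\begin{theorem}\label{th:lwe}
Let $\eta\in(0,1)$, $\epsilon_\infty=1$ and $\epsilon_1=\epsilon_1(d)\in\{1,\dots,d\}$. Under Assumption~\ref{as:lwe} there are distributions on $[0,3d]^d\times\{0,1\}$ and networks of size and weights polynomial in $d$ such that:
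\begin{enumerate}
\item[(i)] the LP relaxation certifies the network wrt $B_1$ and $B_\infty$, with margin $1$, at every point of the support;
\item[(ii)] for every $p\in[1,\infty]$, classifiers computed by circuits of polynomial size have robust accuracy at most $\frac12+o(1)$ wrt the $l_p$-ball of radius $d^\eta\epsilon_p^{\rm triv}$.
\end{enumerate}
\end{theorem}

For $\epsilon_1=\lceil\sqrt d\,\rceil$, Sections~\ref{sec:ibp} and~\ref{sec:lp} give the $l_2$-radius $d^{1/4}$, while here no efficient classifier reaches $2d^\eta$. On these distributions each of the two balls alone is certified by an affine classifier (Appendix~\ref{app:enc}). For $\eta<\frac14$, it follows that no network of polynomial size has IBP certificates for both on more than a fraction $\frac12+o(1)$ of the data. The same holds for LP certificates at fixed depth, with polynomial weights and inverse margin. In this sense a union can be much harder to certify than its parts.

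In the construction the label is encrypted. The secret key survives $l_\infty$-attacks and the randomness of the encryption survives $l_1$-attacks. The main work is to make a single-neuron relaxation prove that the two cannot disagree. For this we let the network penalize violations of inequalities which hold on one of the two relaxations, so that the other one may use them as hypotheses. For an exact verifier no such proof is needed, and constant depth suffices.

\begin{proposition}\label{prop:np}
Let $\eta,\epsilon_1,\epsilon_\infty$ be as above and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There are labeled sets in $\R^d$ and networks of constant depth and polynomial size and weights which are robust wrt $B_1\cup B_\infty$ at every point. For no $p$ are there circuits of polynomial size which are robust at every point wrt the $l_p$-ball of radius $d^\eta\epsilon_p^{\rm triv}$.
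\end{proposition}

\section{Conclusion}
The link between certificates for different norms does not need local linearity, but its cost depends on the verifier. It is exact and nearly free for interval bounds, polynomial for the LP relaxation at fixed depth, and, under standard assumptions, intractable for that relaxation on deep networks and for exact verifiers. We have run no experiments, and the linear program of Section~\ref{sec:lp} is too large for practical use. It remains open whether it can be replaced by a small network which the LP relaxation certifies directly, and where multi-neuron and semidefinite relaxations belong in Table~\ref{tab}.

\appendix

\section{Exact exchange of interval certificates}
\subsection{Proof of Theorem \ref{th:ibp}}
\begin{proof}
Since $\rho$ is even, $(-F)\up=-F\dn$. Hence the first identity for $-F$ reads
\begin{equation}\label{eq:down}
\hi(F\dn,C+A)=\hi(F,C+B).
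\end{equation}
We prove the first identity by induction on the largest index of a unit occurring in $F$. The input terms in \eqref{eq:ibp} agree, because
\[\min_{x\in C+A}\inner{w,x}+\rho(w)=\min_{x\in C}\inner{w,x}-h_B(w)=\min_{x\in C+B}\inner{w,x}.\]
The units $y_k\up,y_k\dn$ contribute
\[v_k^+\sigma\big(\lo(g_k\up,C+A)\big)-v_k^-\sigma\big(\hi(g_k\dn,C+A)\big)\]
to $\lo(F\up,C+A)$. By the induction hypothesis for $g_k$ and $-g_k$, this is the contribution of $y_k$ to $\lo(F,C+B)$. This proves the first identity. Swapping $A$ and $B$ swaps the arrows, so \eqref{eq:down} gives the second.
\end{proof}

\subsection{Proof of Theorem \ref{th:equiv}}
\begin{proof}
(a) Take $A=\frac12S_i$ and $B=\frac12S_j$. For a form $F$ put
\[\tilde F=\tfrac12(F\up+F\dn)=\inner{w,x}+\sum_kv_k\,\frac{y_k\up+y_k\dn}{2}+\beta .\]
The logits of the new network are the $\tilde f_r$. As $\tilde F$ is linear in $F$, it suffices to consider one form $F=f_c-f_s$. The forms $F\up$ and $F\dn$ have the same $w$ and use disjoint sets of units. By \eqref{eq:ibp}, the lower bound of $\tilde F$ is therefore the mean of their lower bounds. Theorem~\ref{th:ibp} with $C=x+B$ gives $\lo(F\up,x+M_{ij})=\lo(F,x+S_j)$. Swapping $A$ and $B$ gives $\lo(F\dn,x+M_{ij})=\lo(F,x+S_i)$.

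(b) Put $f^{ji}=f^{ij}$. For all $i,j$ and all classes $r\ne s$ let $U^{ij}_{rs}=(f^{ij}_r-f^{ij}_s)\up$, formed with $A=\frac12S_i$ and $B=\frac12S_j$. The pairs $(i,j)$ and $(j,i)$ use the same $2N_{ij}$ units, with the arrows swapped. Define
\begin{equation}\label{eq:merge}
f_r=\sum_{i=1}^k\sigma\Big(\gamma-\sum_{j=1}^k\sum_{s\ne r}\sigma(-U^{ij}_{rs})\Big).
\end{equation}
This adds $k^2K(K-1)+kK\le k^2K^2$ units. Let $x$ have class $c$ and be certified as assumed. Theorem~\ref{th:ibp} with $C=x+A$ and with $C=x+B$ gives, for all $i,j$ and all $r,s\ne c$,
\begin{equation}\label{eq:signs}
\lo(U^{ij}_{cs},x+S_i)\ge\gamma\qquad\text{and}\qquad\hi(U^{ij}_{rc},x+S_j)\le-\gamma .
\end{equation}
Run IBP on $x+S_l$. In the term $i=l$ of $f_c$ all inner units have upper bound $0$, so this term has lower bound $\gamma$. The other terms have nonnegative lower bounds. For $r\ne c$, every term of $f_r$ contains an inner unit with $j=l$ and $s=c$, whose lower bound is at least $\gamma$. So every term of $f_r$ has upper bound $0$, and $\lo(f_c-f_r,x+S_l)\ge\gamma$.
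\end{proof}

\subsection{Proof of Corollary \ref{cor:lp}}
\begin{proof}
We have $\norm w_q\le\norm w_\infty^{1/p}\norm w_1^{1/q}$. The weighted inequality of arithmetic and geometric means gives
\[\epsilon_p\norm w_q\le\tfrac12\big(p\epsilon_1\norm w_\infty\big)^{1/p}\big(q\epsilon_\infty\norm w_1\big)^{1/q}\le\tfrac12\big(\epsilon_1\norm w_\infty+\epsilon_\infty\norm w_1\big)=h_{M_{12}}(w).\]
Thus $M_{12}$ contains the $l_p$-ball of radius $\epsilon_p$. The claim follows from Theorem~\ref{th:equiv}(a) and monotonicity.
\end{proof}

\section{Exchange of LP certificates at fixed depth}
\subsection{Proof of Theorem \ref{th:lp}}
\begin{proof}
Only queries $z\in[-2n,2n]^d$ matter, and we put $V=0$ elsewhere. Let $\tau=n^{-2}(5n)^{-L}$ and $e_\ell=(5n)^\ell\tau$. Round $z$ to $z'\in\tau\Z^d$ with $\norm{z-z'}_\infty\le\tau$. Let $\mathcal I$ be the set of closed intervals with endpoints in $\tau\Z\cap[-5n^{L+1},5n^{L+1}]$, so that $|\mathcal I|=n^{O(L)}$. For $C\subset[-4n,4n]^d$, all intervals $I_j^*$ of the relaxation lie in $[-4n^{L+1},4n^{L+1}]$.

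We construct polytopes $X_\ell,Y_\ell$ of strategies and a bilinear map $\Phi_\ell$, which assigns to two strategies values of the input and of the first $\ell$ layers. Strategies $\xi,\eta$ have a coordinate $\xi_0=\eta_0=1$, and constants are multiplied by $\xi_0\eta_0$ to keep all maps bilinear. We maintain the following property.
\begin{quote}
$(H_\ell)$ For every $a\in A$ there is $\xi\in X_\ell$ such that every point of $\Phi_\ell(\xi,Y_\ell)$ is within $l_\infty$-distance $e_\ell$ of $P_\ell(z+a+B)$. For every $b\in B$ there is $\eta\in Y_\ell$ such that every point of $\Phi_\ell(X_\ell,\eta)$ is within $e_\ell$ of $P_\ell(z+b+A)$.
\end{quote}
It holds for $X_0=\{1\}\times A$, $Y_0=\{1\}\times B$ and
\[\Phi_0\big((\xi_0,a),(\eta_0,b)\big)=\xi_0\eta_0z'+\eta_0a+\xi_0b .\]

\emph{Adding a layer.} Write $X,Y,\Phi,e$ for the objects of level $\ell-1$. For a unit $j$ of layer $\ell$ let $G_j=g_j\circ\Phi$, which is a bilinear form. For $I,J\in\mathcal I$ put
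\[X^{jI}=\{\xi\in X:G_j(\xi,Y)\subset I\},\qquad Y^{jJ}=\{\eta\in Y:G_j(X,\eta)\subset J\}.\]
A point of $X_\ell$ consists of $\xi\in X$ and, for every unit $j$ of layer $\ell$, a decomposition
\[\xi=\sum_{I\in\mathcal I}\xi^{jI},\qquad\xi^{jI}\in\cone(X^{jI}),\]
where $\cone(\emptyset)=\{0\}$. The polytope $Y_\ell$ is defined in the same way. Write $\ch_{I\cap J}(t)=\alpha_{IJ}t+\beta_{IJ}$. The map $\Phi_\ell$ consists of $\Phi(\xi,\eta)$ and the new coordinates
\begin{equation}\label{eq:chord}
y_j=\sum_{I\cap J\ne\emptyset}\Big(\alpha_{IJ}\,G_j(\xi^{jI},\eta^{jJ})+\beta_{IJ}\,\xi^{jI}_0\eta^{jJ}_0\Big).
\end{equation}

\emph{Proof of $(H_\ell)$.} By symmetry it suffices to treat the first player. Fix $a\in A$, let $C=z+a+B$ and take $\xi$ from $(H_{\ell-1})$. With $I_j^*=g_j(P_{\ell-1}(C))$ we have $G_j(\xi,Y)\subset I_j^*+[-ne,ne]$. Let $I_j$ be the smallest interval of $\mathcal I$ containing the right-hand side. Then $\xi\in X^{jI_j}$, and we extend $\xi$ by $\xi^{jI_j}=\xi$ and $\xi^{jI}=0$ for $I\ne I_j$.

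Consider any point of $Y_\ell$. Its decomposition for the unit $j$ is a convex combination $\eta=\sum_J\lambda_J\eta_J$ with $\eta_J\in Y^{jJ}$, where we omit the terms with $\lambda_J=0$. The number $t_J=G_j(\xi,\eta_J)$ lies in $I_j$ because $\eta_J\in Y$. It lies in $J$ because $\xi\in X$. By \eqref{eq:chord},
\[\big(G_j(\xi,\eta),\,y_j\big)=\sum_J\lambda_J\big(t_J,\ \ch_{I_j\cap J}(t_J)\big)\in T(I_j),\]
since each point in the sum lies in $T(I_j\cap J)\subset T(I_j)$.

It remains to bound the rounding error. Choose $v\in P_{\ell-1}(C)$ within $e$ of $\Phi(\xi,\eta)$, so that $|g_j(v)-G_j(\xi,\eta)|\le ne$. The endpoints of $I_j$ are within $ne+\tau$ of those of $I_j^*$, and $\sigma$ is $1$-Lipschitz. Hence there is $(t',y')\in T(I_j^*)$ with
\[|y'-y_j|\le ne+\tau\qquad\text{and}\qquad|t'-g_j(v)|\le2ne+\tau .\]
The upper and lower boundaries of $T(I_j^*)$ are $1$-Lipschitz, and $g_j(v)\in I_j^*$. So there is $y_j^*$ with $(g_j(v),y_j^*)\in T(I_j^*)$ and $|y_j^*-y_j|\le3ne+2\tau\le e_\ell$. The point $(v,y^*)$ lies in $P_\ell(C)$, which proves $(H_\ell)$.

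\emph{The value.} Define
\[V(z)=\max_{\xi\in X_L}\ \min_{\eta\in Y_L}\ F\big(\Phi_L(\xi,\eta)\big).\]
If $z=x+a$, the strategy which $(H_L)$ provides for $-a$ shows $V(z)\ge\lo(F,x+B)-ne_L$. If $z=x+b$, the strategy for $-b$ shows $V(z)\le\hi(F,x+A)+ne_L$. Moreover, $ne_L=1/n$.

\emph{Running time.} Suppose that $\cone(X)$ and $\cone(Y)$ are described by homogeneous linear systems with at most $s$ rows and variables, say $\cone(Y)=\{\eta:\exists\zeta,\ D\eta+E\zeta\ge0\}$. By Farkas' lemma, a linear function $\inner{\theta,\cdot}$ is nonnegative on $Y$ if and only if
\[\theta=D^T\mu\quad\text{and}\quad E^T\mu=0\quad\text{for some }\mu\ge0 .\]
For $I=[l,u]$, the cone over $X^{jI}$ consists of those $\xi\in\cone(X)$ for which $G_j(\xi,\eta)-l\xi_0\eta_0$ and $u\xi_0\eta_0-G_j(\xi,\eta)$ are nonnegative for all $\eta\in Y$. In both cases $\theta$ is linear in $\xi$. So this cone has a description of size $O(s)$, and the cones over $X_\ell$ and $Y_\ell$ have descriptions of size $O(n|\mathcal I|s)$. After $L$ layers the size is $n^{O(L^2)}$.

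Different triples $(j,I,J)$ in \eqref{eq:chord} involve different pairs of variables. Hence the bit length of a coefficient grows only by an additive polynomial in $n$ and $L$ per layer. A last application of Farkas' lemma, to the inner minimum, turns $V(z)$ into the value of a linear program of size $n^{O(L^2)}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lpboth}}
\begin{proof}
Take $A=\frac12S_i$ and $B=\frac12S_j$. For a compact convex $C\subset[-n,n]^d$, Theorem~\ref{th:lp} and monotonicity give
\begin{equation}\label{eq:setform}
V\ge\lo(F,C+B)-\tfrac1n\ \text{ on }C+A,\qquad V\le\hi(F,C+A)+\tfrac1n\ \text{ on }C+B .
\end{equation}

(a) For $r<s$ let $V_{rs}$ belong to $F=f_r-f_s$, and put $V_{sr}=-V_{rs}$. Output the class $r$ with $V_{rs}>0$ for all $s\ne r$, or class $1$ if there is none. There is at most one such class. Let $x$ have class $c$. Applying \eqref{eq:setform} with $C=x+B$ if $c<s$, and with $C=x+A$ if $s<c$, gives $V_{cs}\ge1/n$ on $x+M_{ij}$.

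(b) Let $U^{ij}_{rs}$ be the function $V$ for $F=f^{ij}_r-f^{ij}_s$. By \eqref{eq:setform}, the inequalities \eqref{eq:signs} hold pointwise with $\gamma=1/n$. As before, \eqref{eq:merge} then satisfies $f_c\ge\gamma$ and $f_r=0$ for $r\ne c$ on every $x+S_l$.
\end{proof}

\section{No efficient exchange for deep networks or exact verifiers}
\subsection{Encoding of the data}\label{app:enc}
Let $d$ be large, $\lambda=\lfloor d^{\eta/3}\rfloor$ and $D=\lfloor d/(3\lambda)\rfloor\ge d/(6\lambda)$. A point $x$ stores three strings of at most $\lambda$ bits. Each bit $b$ has its own block of coordinates, all equal to $3\theta b$. Unused coordinates are $0$.
\begin{center}\small
\begin{tabular}{llll}\toprule
\textit{string}&\textit{block length}&$\theta$&\textit{survives}\\\midrule
public&$D$&$\max\{1,\epsilon_1/D\}$&$B_1$ and $B_\infty$\\
flat&$D$&$\epsilon_1/D$&$B_1$\\
sparse&$1$&$1$&$B_\infty$\\\bottomrule
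\end{tabular}
\end{center}
Let $P^1$ and $P^\infty$ be the LP relaxations over $x+B_1$ and $x+B_\infty$. The network decodes a block by $\chi=\sigma(1-\sigma(2-\mu/\theta))$, where $\mu$ is the mean of the block. We have $\chi\in[0,1]$ on both relaxations. On a ball listed in the last column, $|\mu/\theta-3b|\le1$. There both units are stable, and $\chi=b$ on the whole relaxation. This also shows that a label stored in the flat or the sparse string can be read by an affine classifier which is robust wrt $B_1$ or $B_\infty$, respectively.

Setting the flat and the sparse string to zero is a perturbation of $l_p$-norm at most
\begin{equation}\label{eq:erase}
3\lambda+3\lambda\epsilon_1D^{1/p-1}\le21\lambda^2\epsilon_p^{\rm triv}\le d^\eta\epsilon_p^{\rm triv}.
\end{equation}
So a classifier which is robust at $x$ at this radius finds the label from the public string alone.

\subsection{Proof of Theorem \ref{th:lwe}}
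\begin{proof}
Sample as in Assumption~\ref{as:lwe}, with $n=d^{\Omega(1)}$ small enough for the strings to fit. The label is $c$. The public string is $(A,t,u,u_0)$, the flat string is $(r,c)$ and the sparse string is $(s,c)$. Claim (ii) follows from \eqref{eq:erase}.

For (i), let $\chi_1$ and $\chi_\infty$ be the decoded copies of $c$ in the flat and the sparse string. We construct a network, independent of the data point, with a form $\Pi$ such that
\begin{equation}\label{eq:goal}
\Pi=0\ \text{ on }P^\infty\qquad\text{and}\qquad\Pi\ge|\chi_\infty-c|\ \text{ on }P^1 .
\end{equation}
Given $\Pi$, put
\[o=\chi_1+\sigma(\chi_\infty-\chi_1-\Pi)-\sigma(\chi_1-\chi_\infty-\Pi).\]
On $P^1$ we have $\chi_1=c$ and both preactivations are nonpositive, so $o=c$. On $P^\infty$ we have $\Pi=0$, $\chi_\infty=c\in\{0,1\}$ and $\chi_1\in[0,1]$. So both units are stable and again $o=c$. The logits $f_1=o$ and $f_0=1-o$ then have margin $1$.

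\emph{Step 1: bits and selectors.} We evaluate Boolean circuits on the decoded strings with the gates $1-\chi$ and $\sigma(\chi+\chi'-1)$. All resulting bits lie in $[0,1]$ on both relaxations. Bits computed from the public and flat strings take their true value throughout $P^1$. Bits computed from the public and sparse strings do so throughout $P^\infty$.

For such a bit $\chi$ and a form $v$ with $|v|\le M$ on both relaxations, put
\[\sel(\chi,v)=\sigma\big(v+M(2\chi-1)\big)-M\chi .\]
This form is bounded by $2M$ in absolute value. On a relaxation where $\chi$ is constantly $0$ or constantly $1$, the unit is stable and $\sel(\chi,v)=\chi v$. In particular, a sum of selectors picks from a list of forms the one with a given publicly computable index, exactly on both relaxations. We use such indices without further comment.

Let $v$ be a vector of forms indexed by $\Z_Q$, and let $h\in\Z_Q$ be computed from the public and sparse strings. Define
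\[(\sh hv)(\alpha)=\sum_{k\in\Z_Q}\sel\big(\mathbf 1[h=k],\,v(\alpha-k)\big).\]
On $P^\infty$ this is the cyclic shift of $v$ by $h$. If $h$ is the constant $0$, we simply put $\sh hv=v$.

\emph{Step 2: rules.} A \emph{rule} consists of forms $D_1,\dots,D_k$, the premises, and a form $D_0$, the conclusion. It is \emph{sound} if, for every data point, $D_0\le\sum_{i\ge1}\max\{D_i,0\}$ on $P^\infty$. Given a list of sound rules, put $\Pi_0=0$ and, for the $l$-th rule,
\[\Pi_l=\Pi_{l-1}+\sigma\Big(D_0-\sum_{i\ge1}\sigma(D_i-\Pi_{l-1})\Big).\]
On both relaxations $0\le\Pi_{l-1}\le\Pi_l$. We let $\Pi$ be the last of these forms.

On $P^\infty$, if $\Pi_{l-1}=0$, then the inner units are at least $\max\{D_i,0\}$. So the outer unit is stable and equal to $0$. By induction $\Pi=0$ on $P^\infty$.

On $P^1$, suppose that all premises of the $l$-th rule are at most $\Pi_{l-1}$ throughout. Then the inner units are stable and equal to $0$, so $D_0\le\Pi_l$. Thus every form which can be derived along the list, starting from forms that vanish on $P^1$, is at most $\Pi$ on $P^1$.

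It remains to list sound rules which derive $|\chi_\infty-c|$. A rule between vectors stands for one rule per coordinate of the conclusion, each having all coordinates of the left-hand side as premises.

\emph{Step 3: a grid of partial sums.} The rules will express that $r^TAs$ can be summed by rows or by columns. Append to $A$ the row $A_{m+1,j}=-u_j$ and put $r_{m+1}=1$. In $\Z_Q$ let
\[\kappa_{ij}=\sum_{i'\le i}r_{i'}A_{i'j},\qquad h_{ij}=\sum_{j'\le j}A_{ij'}s_{j'} .\]
The $\kappa_{ij}$ are computed from the public and flat strings, and $\kappa_{0j}=\kappa_{m+1,j}=0$. The $h_{ij}$ are computed from the public and sparse strings, and $h_{i0}=0$.

Let $\delta_0$ be the indicator vector of $0\in\Z_Q$. For $0\le i\le m+1$ and $0\le j\le n$ put $v_{ij}=\delta_0$ if $j=0$ or $i\in\{0,m+1\}$. Otherwise put
\[v_{ij}=\sum_{k\in\Z_Q}\sel\big(\mathbf 1[\kappa_{ij}=k],\,\sh{ks_j}v_{i,j-1}\big),\]
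with $\sel$ applied to each coordinate. For $k,\tau\in\Z_Q$ and $\rho\in\{0,1\}$ define
\[E_{ijk}=v_{ij}-\sh{ks_j}v_{i,j-1},\qquad F_{ij\rho}=v_{ij}-\sh{\rho h_{ij}}v_{i-1,j},\qquad C_{i\tau}=v_{in}-\mathbf 1_{J_{i\tau}},\]
where $J_{i\tau}=\tau+\{-i\beta,\dots,i\beta\}\subset\Z_Q$. In $E_{ijk}$ we reuse the units which occur in $v_{ij}$. Therefore $E_{ijk}$ vanishes on $P^1$ for $k=\kappa_{ij}$. Moreover, $F_{i0\rho}=0$ and $C_{00}=0$.

\emph{Step 4: the list.} It consists of three groups of rules, in this order.

\smallskip\noindent(R1) For $j=1,\dots,n$ in turn, all $1\le i\le m+1$ and all $k,\rho$, with $k'=k+\rho A_{ij}$:
\[E_{ijk'},\quad-E_{i-1,j,k},\quad F_{i,j-1,\rho}\quad\Longrightarrow\quad F_{ij\rho}.\]
On $P^\infty$ all shifts are exact, and $k's_j+\rho h_{i,j-1}=ks_j+\rho h_{ij}$. Expanding the definitions gives
\[F_{ij\rho}=E_{ijk'}+\sh{k's_j}F_{i,j-1,\rho}-\sh{\rho h_{ij}}E_{i-1,j,k},\]
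so the rule is sound.

\smallskip\noindent(R2) For $i=1,\dots,m$ in turn and all $\tau,\rho$:
\[F_{in\rho},\quad C_{i-1,\tau-\rho t_i}\quad\Longrightarrow\quad C_{i\tau}.\]
Since $h_{in}=t_i-e_i$, the shift by $\rho h_{in}$ maps $J_{i-1,\tau-\rho t_i}$ into $J_{i\tau}$. Hence $C_{i\tau}\le F_{in\rho}+\sh{\rho h_{in}}C_{i-1,\tau-\rho t_i}$ on $P^\infty$, and the rule is sound.

\smallskip\noindent(R3) For $b\in\{0,1\}$, with $\tau_b=u_0-b\lfloor Q/2\rfloor$:
\[F_{m+1,n,1},\quad C_{m\tau_b}\quad\Longrightarrow\quad(-1)^b(\chi_\infty-b).\]
On $P^\infty$ the conclusion is $0$ if $b=c$, and $1$ if $b\ne c$. Consider the second case. The element $\inner{u,s}=\tau_c-\inner{r,e}$ lies in $J_{m\tau_c}$, and this set is disjoint from $J_{m\tau_b}$ because $2m\beta<\lfloor Q/2\rfloor$. As $h_{m+1,n}=-\inner{u,s}$, we get on $P^\infty$
\[F_{m+1,n,1}(0)+C_{m\tau_b}(\inner{u,s})=\big(1-v_{mn}(\inner{u,s})\big)+v_{mn}(\inner{u,s})=1,\]
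so the rule is sound.

\emph{Step 5: the derivation on $P^1$.} Use (R1) with $\rho=r_i$ and $k=\kappa_{i-1,j}$, so that $k'=\kappa_{ij}$. Its first two premises vanish on $P^1$, and induction on $j$ derives $F_{inr_i}$ for every $i\le m+1$. Next, (R2) with $\rho=r_i$ derives $C_{i\tau}$ for $\tau=\sum_{i'\le i}r_{i'}t_{i'}$, by induction on $i$. For $i=m$ this is $\tau=\inner{r,t}=\tau_c$. Finally, (R3) with $b=c$ derives $(-1)^c(\chi_\infty-c)=|\chi_\infty-c|$. This proves \eqref{eq:goal}.

\emph{Step 6: size.} There are polynomially many bits, selectors and rules. Selectors are nested $O(n)$ times, in sums of $O(Q)$ terms, so the constants $M$ can be chosen as powers of two of size $Q^{O(n)}$. They multiply only $1$ and bits, which are nonnegative on both relaxations. We compute these products by chains of stable units $y\mapsto\sigma(2y)$, which are exact on both relaxations. Then the size and all weights are polynomial in $d$.
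\end{proof}

\subsection{Proof of Proposition \ref{prop:np}}
\begin{proof}
The public string describes a 3-CNF formula in $d^{\Omega(1)}$ variables, with one bit $\varphi_C$ for each possible clause $C$. The label is $1$ if the formula is satisfiable, and in that case both other strings hold a satisfying assignment. Otherwise they are zero. For each of these two strings let $\chi_l\in[0,1]$ be the decoded value of the literal $l$, and compute the score
\[\sigma\Big(1-2\sum_C\sigma\big(\varphi_C-\max_{l\in C}\chi_l\big)\Big).\]
The network outputs $1$ if the sum of the two scores exceeds $\frac12$. It has constant depth.

Consider an input in $x+(B_1\cup B_\infty)$. The formula and at least one other string are decoded exactly. If the formula is satisfiable, that string has score $1$. If it is unsatisfiable, round the decoded values of either string at $\frac12$. The resulting assignment falsifies some clause of the formula, and all literals of this clause have $\chi_l\le\frac12$. So both scores are $0$, and the network is robust at every point.

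By \eqref{eq:erase}, circuits of polynomial size which are robust at radius $d^\eta\epsilon_p^{\rm triv}$ would decide 3-SAT.
\end{proof}

\end{document}
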